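\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{Var}
\newcommand{\prob}{\mathbb P}
\newcommand{\ex}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\D}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Joint Tails of Random Matrix Diagonal Elements:\\ The Whole Diagonal of the Wishart Inverse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the joint large-deviation density of any number $k\le N$ of diagonal elements of $[I_N+\rho H^\dagger H]^{-1}$ and of $[H^\dagger H]^{-1}$, where $H$ is an $M\times N$ matrix with i.i.d.\ complex Gaussian entries. The error in the exponent is $o(kN)$, uniformly in $k$. We assume that $\rho$ is fixed, that $M/N\ge1$ is bounded (and bounded away from $1$ for the second matrix), and that the elements stay in a compact part of their open range. These elements determine the signal to interference and noise ratios of the MMSE and zero-forcing receivers. For $k\ll N$ the exponents of the single elements add up identically if and only if $\rho$ does not exceed an explicit threshold. For $1\ll k\ll N$ their convex envelopes add up. For $k$ of order $N$ the exponent is the Legendre transform of a function which is a log-determinant for MMSE and is given in closed form for zero forcing. As an application we obtain both tails of the sum rate of both receivers. Outage has speed $N^2$ for MMSE, but only $N\ln N$ for zero forcing.
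\end{abstract}

\section{Introduction}

A linear receiver turns a multi-antenna channel into $N$ scalar streams. The quality of each stream is measured by its signal to interference and noise ratio (SINR). For the minimum mean square error (MMSE) and zero-forcing (ZF) receivers, each SINR is a function of one diagonal element of a Wishart resolvent. On a slowly fading channel, transmission failures are therefore governed by the tails of these elements.

One stream is well understood. Its SINR is asymptotically normal \cite{TZ}, and its exact law is known \cite{GSC}. Moustakas \cite{M} used a Coulomb gas argument to show that, to leading exponential order, the MMSE SINR $\gamma$ has the probability density function (PDF)
\begin{equation}\label{source}
\prob(\gamma)\propto \gamma^M(1+\gamma)^{-N}e^{-N\gamma/\rho}.
\end{equation}
Moustakas and Kazakopoulos \cite{MK} added the next order, receive correlations and unequal powers, again for one stream.

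When a code runs across the antennas, the joint law of all the streams is needed. For the resulting sum rate there is a Gaussian approximation \cite{KCM}, and there are diversity orders for fixed antenna numbers and $\rho\to\infty$ \cite{KCM,MN}. The large-$N$ tails of the rate were found for the optimal receiver in \cite{KMMC}. We know of no such result for linear receivers, whose sum rate depends on the eigenvectors as well as the eigenvalues.

Two results in random matrix theory are close to this problem. Gamboa, Nagel and Rouault \cite{GNR} proved large deviation principles for matrix-valued spectral measures of a fixed size, which bear on a fixed number of streams. Belinschi, Guionnet and Huang \cite{BGH} proved one for the empirical distribution of the diagonal of a randomly rotated matrix with a given bounded spectrum. Averaging theirs over the spectrum gives a variational description of the empirical distribution of the MMSE diagonal. These results do not estimate the joint density, do not cover $1\ll k\ll N$ streams, and do not apply directly to the unbounded ZF matrix.

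In this paper we extend (\ref{source}) from one stream to any number $k\le N$ of streams of the i.i.d.\ Gaussian channel. We work at fixed $\rho$, with bounded $M/N$ (bounded away from $1$ for ZF), and with SINRs in a compact subset of $(0,\infty)$. Theorems \ref{few} and \ref{many} together give the logarithm of the joint PDF with error $O(kN^{3/4}\ln N)$ for every $k$. The case $k=1$ is (\ref{source}). In general the answer is not the product of $k$ such factors. Theorem \ref{rate} then gives both tails of the sum rate.

{\em Outline:} Section \ref{problem} fixes the model and the assumptions. Section \ref{technical} derives the joint PDF in two overlapping regions of $k$. Section \ref{sumrate} treats the sum rate, and Section \ref{conclusion} concludes.

\section{Problem Statement}\label{problem}

The channel matrix $H$ is $M\times N$, with independent $\mathcal{CN}(0,1/N)$ entries. The signal to noise ratio is $\rho>0$. We write
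\[
W=H^\dagger H,\qquad \alpha=M/N\ge1,\qquad \nu=\alpha-1,
\]
and we denote the SINR of stream $i$ by $\rho z_i$.

\subsection{MMSE Receiver}
Here $1/(1+\rho z_i)=[(I+\rho W)^{-1}]_{ii}$. With $\sigma=1/\rho$, this reads
\begin{equation}\label{xi}
\xi_i:=G_{ii}=s(z_i),\qquad G=(\sigma I+W)^{-1},\qquad s(z)=\frac1{\sigma+z}.
\end{equation}

\subsection{ZF Receiver}
Here $1/z_i=[W^{-1}]_{ii}$, which is (\ref{xi}) with $\sigma=0$.

For both receivers the spectrum and the diagonal of $G$ lie in $\D=(0,1/\sigma)$. Our object is the joint PDF $P_k(d)$ of $\xi=(\xi_1,\dots,\xi_k)$. The joint PDF of $z_1,\dots,z_k$ is $P_k(d)\prod_i d_i^2$ at $d_i=s(z_i)$, so it has the same exponent. The exponent in (\ref{source}) is $z-\alpha\ln z+\ln(\sigma+z)$, and we call its minimizer $z_{erg}$. In the variable $g=s(z)$ it becomes
\begin{equation}\label{f}
f(g)=\frac1g-\alpha\ln(1-\sigma g)+\nu\ln g-\text{const}.
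\end{equation}
We choose the constant so that the minimum, attained at $g_{erg}=s(z_{erg})$, is zero.

{\em Standing assumptions.} We fix $\rho$, a number $A\ge2$ and a compact interval $K\subset\D$. We assume $1\le\alpha\le A$ for MMSE and $1+1/A\le\alpha\le A$ for ZF. Positive constants $c,C$ and those in $O(\cdot)$ depend only on $\rho,A,K$, and $N$ is large in terms of these. Estimates on $P_k(d)$ hold for almost every $d\in K^k$. In proofs we enlarge $K$ when convenient.

\section{Technical Analysis}\label{technical}

The density of $W$ is proportional to $(\det W)^{M-N}e^{-N\tr W}$. Inversion of an $n\times n$ positive definite matrix has Jacobian $\det^{-2n}$. Hence $G$ has density
\begin{equation}\label{pi}
\pi(G)\propto e^{-N\tr V(G)},\qquad V(g)=\frac1g-\nu\ln(1-\sigma g)+(\alpha+1)\ln g,
\end{equation}
and $P_k(d)$ is the integral of $\pi$ over the fibre $\{\xi=d\}$.

Up to constants, both $f$ and $V$ have the form $h=h_0+b\ln g$, where $b\ge0$, $h_0$ is convex and $h_0(g)\ge1/g$. The function $\tr h_0$ is convex on Hermitian matrices, and $\ln\det$ lies below its tangents. So for $B,Y$ with spectra in $\D$ and $0\le\delta\le1$,
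\begin{equation}\label{shrink}
\tr h\big((1-\delta)B+\delta Y\big)\le\tr h(B)+\delta\big[\tr h_0(Y)+(b\|Y\|-1)\tr B^{-1}\big].
\end{equation}
We shall also use Pr\'ekopa's theorem, that marginals of log-concave functions are log-concave \cite{P}.

\subsection{Region with $k\ll N$}

Let $f^{**}$ be the largest convex function below $f$ on $\D$. Define
\[
E_k(d)=\min\{\tr f(B):\ B_{ii}=d_i\text{ for }i\le k\},
\]
where $B$ runs over $k\times k$ Hermitian matrices with spectrum in $\D$. A Hermitian matrix with spectrum $\lambda$ and diagonal $d$ exists exactly when $\lambda$ majorizes $d$ \cite{H}. Thus $E_k(d)$ is the minimum of $\sum_jf(\lambda_j)$ over such $\lambda\in\D^k$.

\begin{theorem}\label{few}
Under the standing assumptions, the following hold for both receivers.

(a) There is $c>0$ such that, for $1\le k\le cN$ and $d\in K^k$,
\[
\ln P_k(d)=-NE_k(d)+O\big(k^2\ln(eN/k)\big).
\]

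(b) For $d\in K^k$ we have $0\le E_k(d)-\sum_if^{**}(d_i)\le C\ln(2k)$.

(c) For each $k\ge2$, the identity $E_k(d)=\sum_if(d_i)$ holds on all of $\D^k$ if and only if
\begin{equation}\label{threshold}
2\sigma+3(\alpha\sigma^2)^{1/3}\ge\alpha-1 .
\end{equation}
\end{theorem}

Condition (\ref{threshold}) never holds for ZF. For MMSE it always holds at $\alpha=1$, while at $\alpha=2$ it reads $\rho\le5+3\sqrt3$. For $1\ll k\ll N$, parts (a) and (b) give
\[
\ln P_k(d)=-N\sum_if^{**}(d_i)+o(kN).
\]

\begin{proof}
{\em The law of a block.} Split $H=[H_1,H_2]$, where $H_1$ has $k$ columns. For MMSE, the upper left $k\times k$ block of $G$ is $B=(\sigma I+Z)^{-1}$, where
\[
Z=Y^\dagger Y,\qquad Y=(I+\rho H_2H_2^\dagger)^{-1/2}H_1.
\]
Given $H_2$, the density of $Y$ is a constant times
\[
\det(I+\rho H_2^\dagger H_2)^k\exp\big(-N\tr Z-N\rho\tr H_2^\dagger YY^\dagger H_2\big).
\]
We average over $H_2$, absorbing the last term into its covariance. Passing from $Y$ to $Z$ brings a factor $(\det Z)^{M-k}$. So the density of $Z$ is proportional to
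\begin{equation}\label{block}
\frac{(\det Z)^{M-k}e^{-N\tr Z}}{\det(\sigma I+Z)^{N-k}}\,\chi(Z),
\end{equation}
where $\chi(Z)=\ex_{H_2}\det\big(I+\rho H_2^\dagger(I+\rho YY^\dagger)^{-1}H_2\big)^k$.

The matrix $(I+\rho YY^\dagger)^{-1}$ lies between a projection of rank $M-k$ and $I$. Hence $\chi_-\le\chi\le\chi_+$, where $\chi_+=\ex\det(I+\rho H_2^\dagger H_2)^k$ and $\chi_-$ is the same expression with $k$ rows of $H_2$ deleted. Restoring a row $h$ multiplies the determinant by at most $1+\rho|h|^2$. Moreover $\ex|h|^{2j}=\prod_{l<j}(N-k+l)/N\le1$ for $j\le k$. Since the rows are independent, $\chi_+/\chi_-\le(1+\rho)^{k^2}$.

For ZF, $Z=B^{-1}$ is Wishart with $M-N+k$ degrees of freedom, so (\ref{block}) holds with $\chi=1$.

In both cases the density of $B$ is therefore $e^{O(k^2)}\omega(B)/\int\omega$, where
\[
\omega(B)=e^{-N\tr f(B)}\det(I-\sigma B)^{-k}(\det B)^{-2k}.
\]
From (\ref{f}) we have
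\begin{equation}\label{dom}
g^{-1}+|\ln g|+|\ln(1-\sigma g)|+\ln(1+g)\le C(1+f(g)),
\end{equation}
and so $|\ln\omega(B)+N\tr f(B)|\le Ck\,(k+\tr f(B))$.

{\em Integration over a fibre.} Let $\Omega(d)$ be the integral of $\omega$ over the matrices with diagonal $d$. Let $v_k$ be the volume of the positive definite matrices with unit diagonal, with $v_1=1$. Those with diagonal $d$ have volume $v_k\prod_id_i^{k-1}$. Since $E_k(d)\le\sum_if(d_i)\le Ck$, we get
\[
\Omega(d)\le v_k\,e^{-NE_k(d)+Ck^2}.
\]

A Wishart matrix of size $k$ with $k$ degrees of freedom has a density that depends only on its diagonal. So a uniformly distributed positive definite matrix with unit diagonal is the Gram matrix of $k$ independent normalized Gaussian vectors in $\mathbb C^k$. Its norm is at most $C$ with probability at least $1/2$. It follows that the Hermitian matrices $X$ with zero diagonal and $\|X\|\le c$ have volume at least $v_ke^{-Ck^2}$.

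Let $B_*$ attain $E_k(d)$, so that $\tr B_*^{-1}\le Ck$ by (\ref{dom}). Put $\delta=k/N$ and $B=(1-\delta)B_*+\delta(\diag d+X)$, with $X$ as above and $c$ small. By (\ref{shrink}), $\tr f(B)\le E_k(d)+C\delta k$. Integrating over these $B$ gives
\[
\Omega(d)\ge v_k\,e^{-NE_k(d)-Ck^2\ln(eN/k)}.
\]

{\em Normalization.} On the cube $[(1-\delta)g_{erg},g_{erg}]^k$ we have $E_k\le C\delta k$. The last bound then gives $\int\omega\ge v_ke^{-Ck^2\ln(eN/k)}$. For $k\le cN$, (\ref{dom}) gives $\omega(B)\le e^{Ck^2}\det(I+B)^{-2k}$. The substitution $B'=(I+B)^{-1}$ yields
\[
\int\omega\le e^{Ck^2}\,\mathrm{vol}\{0<B'<I\}\le e^{Ck^2}v_k.
\]
This proves (a).

{\em Convexity.} For MMSE, write $g=s(z)$ and $\gamma=\rho z$. Then
\[
g^2f''(g)=2\sigma(1+\gamma)+\alpha\gamma^{-2}-\nu .
\]
The right side is convex in $\gamma$, with minimum $2\sigma+3(\alpha\sigma^2)^{1/3}-\nu$. For ZF, $g^2f''=2/g-\nu$. Thus $\{f''<0\}$ is an interval, and it is empty exactly when (\ref{threshold}) holds.

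By majorization, $\tr f(B)\ge\tr f^{**}(B)\ge\sum_if^{**}(B_{ii})$. This gives the lower bound in (b) and the sufficiency in (c). If $f''(g)<0$, then for small $\eta$ the spectrum $(g+\eta,g-\eta,g,\dots,g)$ shows that $E_k(g,\dots,g)<kf(g)$. This completes (c).

Since $\{f''<0\}$ is an interval, so is $\{f^{**}<f\}$, and $f^{**}$ is affine on it. Move pairs of the $d_i$ in this interval apart, keeping their sum, until at most one is not at an endpoint. The new vector majorizes $d$ and has the same value of $\sum f^{**}$. For MMSE the remaining coordinate has $f-f^{**}\le C$, because $f''\ge-C$ and $\D$ is bounded. For ZF the interval is $(1/\nu,\infty)$ and the remaining coordinate is at most $Ck$, so there $f-f^{**}\le C\ln(2k)$. This proves (b).
\end{proof}

\subsection{Region with $k\gg\sqrt N$}

The error in Theorem \ref{few} is no longer negligible when $k$ is of order $N$. We now introduce a source for each diagonal element. Let $\mathcal T=\mathbb R^k$ for MMSE and $\mathcal T=[0,\infty)^k$ for ZF, and set
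\[
L(t)=\ln\ex\,e^{-Nt\cdot\xi},\qquad I_k(d)=\sup_{t\in\mathcal T}\{-Nt\cdot d-L(t)\}.
\]
The tilted law is $d\Q_t=e^{-Nt\cdot\xi-L(t)}d\prob$. We pad $t$ with zeros to length $N$. The Harish-Chandra--Itzykson--Zuber and Andr\'eief formulas give
\begin{equation}\label{det}
e^{L(t)}\propto\frac1{\Delta(t)}\det\Big[\int_\D g^{j-1}e^{-N(V(g)+t_ig)}dg\Big]_{i,j\le N}.
\end{equation}
Here $\Delta$ is the Vandermonde determinant, and coinciding $t_i$ are treated by continuity.

For ZF we shall replace $L$ by a closed form. For $t\in[0,\infty)^N$ and $a>0$, put $\zeta_i=\sqrt{t_i+a^2}$ and
\begin{align*}
\Theta(t,a)={}&\sum_{i=1}^N\big[2\zeta_i-\alpha\ln(\zeta_i+a)\big]+\frac1{2N}\sum_{i,j=1}^N\ln(\zeta_i+\zeta_j)\\
&+N\Big[a^2-2\alpha a+\frac{\alpha^2}2\ln a\Big].
\end{align*}
Let $a(t)\in[\nu/2,\alpha/2]$ be the root of
\begin{equation}\label{a}
2a+\frac1N\sum_{j=1}^N\frac a{\zeta_j}=\alpha .
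\end{equation}
It is unique because the left side increases with $a$. Define
\[
\Phi(t)=\Theta(t,a(t))-\Theta(0,\nu/2).
\]

To take limits at fixed $\alpha$ we use two known facts. First, the empirical spectral distribution of $W$ obeys a large deviation principle at speed $N^2$, in the weak topology of probability measures on $[0,\infty)$ \cite{BAG,HP}. Its rate function is
\[
F[\mu]=\int(x-\nu\ln x)\,d\mu(x)-\iint\ln|x-y|\,d\mu(x)d\mu(y)-\text{const}.
\]
It is convex, has compact level sets, and vanishes only at the Marchenko--Pastur law. The mean of $s$ under that law is $g_{erg}$ (see \cite{M}).

Second, let $A_N,B_N$ be uniformly bounded Hermitian matrices whose spectral distributions tend to $\theta$ and $\mu$. Then the Haar integral $N^{-2}\ln\int e^{N\tr A_NUB_NU^\dagger}dU$ tends to a limit $\mathcal S(\theta,\mu)$, which is continuous on measures supported in a fixed compact set \cite{GZ,BGH}.

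\begin{theorem}\label{many}
Under the standing assumptions, let $1\le k\le N$ and $d\in K^k$.

(a) For the MMSE receiver,
\[
\ln P_k(d)=-I_k(d)+O(N^{3/2}).
\]
If $\alpha$ is fixed, $k/N\to\kappa>0$ and $d_i=D(i/k)$ for a continuous $D:[0,1]\to K$, then
\begin{equation}\label{limit}
\frac{I_k(d)}{N^2}\to\sup_\tau\min_\mu\Big\{F[\mu]-\mathcal S(\theta_\tau,\mu\circ s^{-1})-\kappa\int_0^1\tau D\Big\}.
\end{equation}
Here $\tau$ runs over real step functions on $[0,1]$, and $\theta_\tau=(1-\kappa)\delta_0+\kappa\int_0^1\delta_{-\tau(x)}dx$.

(b) For the ZF receiver,
\[
\ln P_k(d)=-N\sup_{t\in[0,\infty)^k}\{\Phi(t)-t\cdot d\}+O(N\ln N),
\]
and the first term on the right equals $-I_k(d)+O(1)$.
\end{theorem}

In particular $-\ln P_k$ is convex up to the stated errors, although $f$ and $V$ need not be convex. We first record some properties of $I_k$.

\begin{lemma}\label{basic}
On $K^k$ we have $0\le I_k\le CN^2$ and $|I_k(d)-I_k(d')|\le CN^2|d-d'|_\infty$. The supremum defining $I_k(d)$ is attained at some $t$ with $|t|_1\le CN$, and with $t_i=t_j$ whenever $d_i=d_j$.
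\end{lemma}

\begin{proof}
If $\Q$ is a law for $G$ with $\ex_\Q\xi=d$, Jensen's inequality gives $I_k(d)\le\ex_\Q\ln(d\Q/d\prob)$. Take $\Q$ uniform on the operator norm ball of small radius $c$ about $\diag(d_1,\dots,d_k,d_1,\dots,d_1)$.

Let $b_N$ be the volume of the unit ball, and let $c_N$ be the normalizing constant in (\ref{pi}). We have $\prob(\|G\|\le C)\ge1/2$; for ZF this is the usual bound on the smallest singular value of $H$. Since $V\ge-C$, it follows that $c_Nb_N\ge e^{-CN^2}$. On our ball $\tr V\le CN$, and hence $I_k(d)\le CN^2$.

Suppose $-Nt\cdot d-L(t)\ge0$, as is the case at $t=0$. Put $d_i'=d_i-c\,\mathrm{sgn}\,t_i$. Then $cN|t|_1\le I_k(d')\le CN^2$, by the bound just proved on a larger interval. This gives attainment, the bound on $t$ and the Lipschitz estimate. Finally, $L$ is convex and symmetric, so $t$ may be averaged over the permutations that fix $d$.
\end{proof}

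The upper bound on $P_k$ is common to both receivers. Let $\delta=N^{-2}$, and fix $c<\min(1/\sigma,1/(A+1))$. For $y\in[c/2,c]^k$ put $Y=\diag(y,c,\dots,c)$. By (\ref{shrink}), the map $G\mapsto(1-\delta)G+\delta Y$ raises $N\tr V$ by at most $C$. It sends the fibre over $d$ into the fibre over $(1-\delta)d+\delta y$, with Jacobian $(1-\delta)^{N^2-k}\ge1/4$. Hence $P_k(d)\le CP_k((1-\delta)d+\delta y)$. We integrate over $y$ and apply Chernoff's bound with the $t$ of Lemma \ref{basic}:
\begin{equation}\label{upper}
P_k(d)\le C\Big(\frac2{c\delta}\Big)^k\,\prob\big(|\xi-d|_\infty\le C\delta\big)\le e^{-I_k(d)+Ck\ln N}.
\end{equation}

\subsubsection{MMSE Receiver}

For the lower bound we need the spectrum to be concentrated under every tilt. For determinantal processes with Hermitian kernels, particle counts are sums of independent Bernoulli variables \cite{HKPV}. The tilted ensemble is biorthogonal, so we prove the corresponding fact directly.

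\begin{lemma}\label{variance}
Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $G$. For the MMSE receiver and every real $t$, we have $\sum_j\var_{\Q_t}\lambda_j\le\rho^2\sqrt N$.
\end{lemma}

\begin{proof}
By continuity we may take $t\in\mathbb R^N$ with distinct entries. Fix $x\in\D$, and let $n(x)$ be the number of eigenvalues above $x$. Up to a nonzero constant, $\ex_{\Q_t}u^{n(x)}$ is the determinant in (\ref{det}) with an extra factor $\vartheta(g)=1_{g\le x}+u1_{g>x}$ in each integral.

Suppose it vanishes at a non-real $u$. Then there is a complex polynomial $p\ne0$ of degree less than $N$ such that, for all $i$ and all real $\varphi$,
\begin{equation}\label{orth}
\int_\D h_\varphi(g)\,e^{-NV(g)}e^{-Nt_ig}\,dg=0,\qquad h_\varphi=\mathrm{Re}\big(e^{\mathrm i\varphi}p\,\vartheta\big).
\end{equation}
Write $p=p_1p_2$, where $p_1$ is real and $p_2$ has no real root. Each root of $p_2$ contributes at most $\pi$ to the total variation of $\arg(p_2\vartheta)$. The jump at $x$ contributes $|\arg u|<\pi$. Fill in this jump linearly. The mean over $\varphi\in[0,\pi)$ of the number of visits of the argument to $\pi/2-\varphi+\pi\mathbb Z$ is its total variation divided by $\pi$. This is less than $\deg p_2+1$.

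So for some $\varphi$, the function $h_\varphi$ has finitely many zeros and $m\le N-1$ sign changes. Any $m+1$ of the exponentials $e^{-Nt_ig}$ form a Chebyshev system. Hence some real combination of them changes sign at exactly these $m$ points and has no other zero. This contradicts (\ref{orth}).

The generating polynomial of $n(x)$ thus has only real zeros. So $n(x)$ is distributed as a sum of at most $N$ independent Bernoulli variables, and its variance is at most $N/4$. With primes denoting an independent copy,
\[
\sum_j\var\lambda_j\le\frac\rho2\,\ex\sum_j|\lambda_j-\lambda_j'|=\frac\rho2\int_0^\rho\ex|n(x)-n'(x)|\,dx\le\rho^2\sqrt N.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{many}(a)]
Let $t$ attain $I_k(d)$ and put $\Q=\Q_t$. Then $\ex_\Q\xi=d$. Let $\bar\lambda=\ex_\Q\lambda$. Choose a constant $C_0>0$ with $V''\ge-2C_0$, and define the measure
\[
d\widetilde\prob=e^{-C_0N|\lambda-\bar\lambda|_2^2}\,d\prob .
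\]

Consider the array formed by the eigenvalues of all leading principal submatrices of $G$. Given $\lambda$, it is uniform on the interlacing arrays with top row $\lambda$, and their volume is proportional to $\Delta(\lambda)$ \cite{B}. Under $\widetilde\prob$ its density is therefore proportional to
\[
\Delta(\lambda)\exp\Big(-N\sum_j\big[V(\lambda_j)+C_0(\lambda_j-\bar\lambda_j)^2\big]\Big)
\]
on a convex set. This density is log-concave. Each $\xi_i$ is the difference of two consecutive row sums of the array. By Pr\'ekopa's theorem, $\xi$ has under $\widetilde\prob$ a log-concave density $\widetilde P_k$, and $\widetilde P_k\le P_k$ almost everywhere.

Let $Q_k$ be the density of $\xi$ under $\Q$. Then $\widetilde P_k(\xi)/Q_k(\xi)=\ex_\Q[d\widetilde\prob/d\Q\mid\xi]$. Two applications of Jensen's inequality give
\begin{align*}
\ln\widetilde P_k(d)\ge\ex_\Q\ln\widetilde P_k(\xi)&\ge\ex_\Q\ln Q_k(\xi)-\ex_\Q\ln\frac{d\Q}{d\widetilde\prob}\\
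&\ge-k\ln\rho-I_k(d)-C_0N\sum_j\var_\Q\lambda_j .
\end{align*}
The last line uses that a density on $(0,\rho)^k$ has entropy at most $k\ln\rho$. Lemma \ref{variance} and (\ref{upper}) now give the estimate on $P_k$.

To prove (\ref{limit}), take a step function $\tau$ and set $t_i=\tau(i/k)$. Given the spectrum of $G$, the mean of $e^{-Nt\cdot\xi}$ is a Haar integral. Its convergence is uniform in the spectrum, by compactness. Varadhan's lemma gives
\[
N^{-2}L(t)\to\max_\mu\{\mathcal S(\theta_\tau,\mu\circ s^{-1})-F[\mu]\}.
\]
The same holds if the heights of the steps depend on $N$ and converge. This proves the lower bound in (\ref{limit}).

For the upper bound, replace $D$ by a step function within distance $\eta$ of it, with steps of equal length. By Lemma \ref{basic}, this changes $N^{-2}I_k$ by $O(\eta)$. The maximizers $t$ can then be taken constant on the steps, with $|t|_1\le CN$. Along subsequences they converge to step functions $\tau$ with $\kappa\int|\tau|\le C$. So the upper limit of $N^{-2}I_k(d)$ exceeds the right side of (\ref{limit}) by at most $C\eta$. Let $\eta\to0$.
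\end{proof}

\subsubsection{ZF Receiver}

We first identify $L$. The form of $\Phi$ is modelled on the Schwinger--Dyson solution of the external field problem by Br\'ezin and Gross \cite{BG}. We need a version at finite $N$ that is uniform in the source.

\begin{lemma}\label{laplace}
Let $\sigma=0$, $M>N$ and $\epsilon=1/(16(M-N)^2)$. For all $t\in[0,\infty)^N$,
\[
-N\Phi(t)\le L(t)\le-N\Phi\big(t/(1+\epsilon)\big).
\]
\end{lemma}

\begin{proof}
We regard $L(T)=\ln\ex e^{-N\tr TG}$ and $\Phi$ as functions of a matrix $T\ge0$ with eigenvalues $t_i$. Both are continuous and vanish at $T=0$.

Let $(e_b)$ be an orthonormal basis of the Hermitian matrices, and put $X_b=T^{1/2}e_bT^{1/2}$. Write $\partial_X$ for differentiation along the line $T+\eta X$ at $\eta=0$, and define
\[
\mathcal Au(T)=\frac1{N^2}\sum_b\big[\partial_{X_b}^2u+(\partial_{X_b}u)^2\big]-\frac\nu N\,\partial_Tu .
\]
For small $|\eta|$ these lines stay above $T/2$, even when $T$ is singular. Hence $L$ is smooth along them, and $\mathcal Au\le\mathcal Av$ at any maximum of $u-v$ over $T\ge0$. Also, $\mathcal A$ commutes with dilations of $T$.

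{\em The equation for $L$.} The function $(\det W)^{M-N}e^{-N\tr W-N\tr TW^{-1}}$ vanishes on the boundary of the cone $W>0$. So its derivative in the direction $T$ integrates to zero. Under the tilted law this says that $\ex\tr(TGTG)+\nu\,\ex\tr(TG)=\tr T$, that is,
\begin{equation}\label{AL}
\mathcal AL=\tr T .
\end{equation}

{\em The equation for $\Phi$.} Direct differentiation gives
\[
\partial_a\Theta=\frac N{2a}\Big(2a+\frac1N\sum_j\frac a{\zeta_j}-\alpha\Big)^2 .
\]
This vanishes to second order on (\ref{a}). The first two derivatives of $\Phi$ may therefore be computed at fixed $a$. Using (\ref{a}), we find
\[
\partial_i\Phi=\phi(\zeta_i),\qquad\partial_i^2\Phi=\frac{\phi'(\zeta_i)}{2\zeta_i}-\frac1{16N\zeta_i^4},
\]
where
\begin{align*}
\phi(\zeta)&=\frac1{2\zeta}\Big[2-\frac\alpha{\zeta+a}+\frac1N\sum_j\frac1{\zeta+\zeta_j}\Big]\\
&=\frac\alpha{2a(\zeta+a)}-\frac1{2N}\sum_j\frac1{\zeta_j(\zeta+\zeta_j)} .
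\end{align*}
Consider the rational function
\[
\mathcal R(\zeta)=(\zeta^2-a^2)\phi(\zeta)^2+\nu\phi(\zeta)-\frac1N\sum_jt_j\frac{\phi(\zeta)-\phi(\zeta_j)}{\zeta^2-\zeta_j^2}.
\]
It has no pole in $\mathrm{Re}\,\zeta\ge0$. We have
\[
\phi(\zeta)+\phi(-\zeta)=-\frac\alpha{\zeta^2-a^2}+\frac1N\sum_j\frac1{\zeta^2-\zeta_j^2},
\]
and therefore $\mathcal R(\zeta)-\mathcal R(-\zeta)=(\phi(\zeta)-\phi(-\zeta))(-\alpha+1+\nu)=0$. So $\mathcal R$ has no poles at all. By (\ref{a}), $\zeta\phi(\zeta)\to1$ at infinity. Hence $\mathcal R\equiv1$.

The symmetric function $\Phi$ is smooth near $[0,\infty)^N$, by the implicit function theorem. It is then twice differentiable as a function of $T$ \cite{LS}, and at a diagonal $T$,
\[
\partial_X^2\Phi=\sum_{i,j}\partial_i\partial_j\Phi\,X_{ii}X_{jj}+\sum_{i\ne j}\frac{\partial_i\Phi-\partial_j\Phi}{t_i-t_j}|X_{ij}|^2,
\]
with the quotients extended by continuity. Substituting, we obtain
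\[
\mathcal A(-N\Phi)=\sum_it_i\mathcal R(\zeta_i)+\frac1{16N^2}\sum_i\frac{t_i^2}{\zeta_i^4}.
\]
Since $t_i/\zeta_i^4\le1/(4a^2)\le1/\nu^2$, it follows that
\begin{equation}\label{APhi}
\tr T\le\mathcal A(-N\Phi)\le(1+\epsilon)\tr T .
\end{equation}

{\em Comparison.} At fixed $N$ we have $\Phi(T)=2\tr\sqrt T+O(\ln\|T\|)$ as $T\to\infty$. For $0<b<1$,
\[
-2N\tr\sqrt T\le L(T)\le-2N\sqrt b\,\tr\sqrt T-MN\ln(1-b).
\]
For the left inequality, restrict the integral to $W=\sqrt T+X$ with $X>0$. There $\det W\ge\det X$ and $\tr TW^{-1}\le\tr\sqrt T$. The right inequality follows from $b\tr W+\tr TW^{-1}\ge2\sqrt b\,\tr\sqrt T$.

For $\theta>1$, the function $-N\Phi(\theta T)-L(T)$ thus tends to $-\infty$ as $T\to\infty$. If it were positive somewhere, it would have a maximum at some $T\ne0$. There (\ref{AL}) and (\ref{APhi}) would give $\theta\tr T\le\tr T$, which is false.

For $0<\theta<1/(1+\epsilon)$, the function $L(T)+N\Phi(\theta T)$ also tends to $-\infty$, as we see by taking $b>\theta$. A positive maximum would give $\tr T\le\theta(1+\epsilon)\tr T$, which is again false. Letting $\theta$ tend to the two endpoints proves the lemma.
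\end{proof}

\begin{proof}[Proof of Theorem \ref{many}(b)]
Lemma \ref{laplace} gives
\[
I_k(d)\le N\sup_t\{\Phi(t)-t\cdot d\}\le I_k\big(d/(1+\epsilon)\big).
\]
By Lemma \ref{basic}, the outer terms differ by $O(1)$. In view of (\ref{upper}), it remains to show that $\ln P_k(d)\ge-I_k(d)-CN\ln N$.

We first raise the diagonal by a matrix of rank one. For $0<y\le d$ coordinatewise, let $v_i=\sqrt{d_i-y_i}$ for $i\le k$ and $v_i=0$ otherwise. The translation $G\mapsto G+vv^\dagger$ sends the fibre over $y$ into the fibre over $d$, and it decreases $G^{-1}$. Hence
\[
\frac{\pi(G+vv^\dagger)}{\pi(G)}\ge(1+v^\dagger Wv)^{-(M+N)}\ge N^{-CN}e^{-\tr W}.
\]
The second step uses $v^\dagger Wv\le CN\tr W$ and $\ln x\le3\ln N+x/N^3$. Integrating over the fibre and then over $y$ gives
\begin{equation}\label{orthant}
P_k(d)\ge N^{-CN}\Psi(d),\qquad\Psi(y)=\ex\big[e^{-\tr W}1_{\xi\le y}\big].
\end{equation}
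The density of $W$ is log-concave, and $\xi_i=[W^{-1}]_{ii}$ is convex in $W$. So $\Psi$ is log-concave by Pr\'ekopa's theorem. It is also nondecreasing.

Let $\delta=N^{-2}$ and $d'=d-\delta\one$, where $\one=(1,\dots,1)$. Let $t$ attain $I_k(d')$, and put $\Q=\Q_t$. Optimality gives $\ex_\Q\xi_i\le d_i'$, with equality when $t_i>0$. Consequently $\ex_\Q\ln(d\Q/d\prob)=I_k(d')$. Since $\ex e^{N\tr W/2}=2^{MN}$, Jensen's inequality gives
\[
\tfrac N2\,\ex_\Q\tr W\le I_k(d')+MN\ln2\le CN^2.
\]

Round $\xi$ up to $\hat\xi\in\delta\mathbb Z^k$. Then $\ex_\Q\hat\xi\le d$. A positive integer variable with mean $m$ has entropy at most $1+\ln m$. So the entropy of $\hat\xi$ under $\Q$ is at most $Ck\ln N$. Let $d\widetilde\prob=e^{-\tr W}d\prob$, and note that $\Psi(y)\ge\widetilde\prob(\hat\xi=y)$. Jensen's inequality, used twice as before, gives
\begin{align*}
\ln\Psi(d)\ge\ex_\Q\ln\Psi(\hat\xi)&\ge\sum_y\Q(\hat\xi=y)\ln\widetilde\prob(\hat\xi=y)\\
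&\ge-Ck\ln N-I_k(d')-\ex_\Q\tr W .
\end{align*}
Since $I_k(d')=I_k(d)+O(1)$, this and (\ref{orthant}) finish the proof.
\end{proof}

\section{Tails of the Sum Rate}\label{sumrate}

The sum rate per antenna and its ergodic value are
\[
R_N=\frac1N\sum_{i=1}^N\ln(1+\rho z_i),\qquad r_{erg}=\ln(1+\rho z_{erg}).
\]
For a target rate $r>0$, put $x=(e^r-1)/\rho$ and $g=s(x)$. In this section constants may depend on $r$.

\begin{theorem}\label{rate}
Let $N\to\infty$ with $\alpha$, $\rho$ and $r>0$ fixed.

(a) For MMSE with $\alpha\ge1$, let $J=\min\{F[\mu]:\int s\,d\mu=g\}$. If $r\ne r_{erg}$, then $0<J<\infty$ and
\begin{align*}
N^{-2}\ln\prob(R_N\le r)&\to-J\qquad(r<r_{erg}),\\
N^{-2}\ln\prob(R_N\ge r)&\to-J\qquad(r>r_{erg}).
\end{align*}

(b) For ZF with $\alpha>1$ and $r>r_{erg}$, we have $N^{-2}\ln\prob(R_N\ge r)\to-J$, where
\[
J=\frac{\alpha(1-q)^2}{2q}+\frac{\nu^2}2\ln\frac{\alpha-q}\nu-\alpha\ln\frac{1+q}2+\Big(\alpha-\frac12\Big)\ln q
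\]
and $q$ is the unique solution in $(0,1)$ of
\begin{equation}\label{q}
g=\frac{q(2\alpha-q-q^2)}{(1+q)(\alpha-q)^2}.
\end{equation}

(c) For ZF with $\alpha>1$ and $r<r_{erg}$,
\[
\ln\prob(R_N\le r)=-(M-N)\ln N+O(N).
\]
\end{theorem}

\begin{proof}
In (a) and (b) we first show that the logarithm of the probability is $-I_N(g\one)+o(N^2)$. For the lower bounds, integrate the estimate of Theorem \ref{many} over $[g,g+1/N]^N$ or $[g-1/N,g]^N$, and use Lemma \ref{basic}.

For the upper bounds, recall that $I_N(g\one)$ is attained at a constant vector $t=\tau\one$. By Jensen's inequality, the optimal $\tau$ may be taken with the sign of $\ex\xi_1-g$. Also $\ex\xi_1\to g_{erg}$. So Chernoff's bound for the tail of $N^{-1}\tr G$ beyond $g\ne g_{erg}$ is $e^{-I_N(g\one)}$.

For both receivers, $\ln(1+\rho z_i)$ is a convex decreasing function of $\xi_i$. Hence
\begin{equation}\label{jensen}
R_N\le r\quad\Longrightarrow\quad\tr G\ge Ng ,
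\end{equation}
a step familiar from diversity calculations \cite{KCM,MN}. This settles the lower tail in (a).

For the upper tails, note that
\[
z_i=\min\{v^\dagger(\sigma I+W)v:\ v_i=1\}-\sigma
\]
is concave in $W$. By Pr\'ekopa's theorem, $y\mapsto\prob(z\ge y)$ is log-concave. It is also symmetric, so it does not decrease when all $y_i$ are replaced by their mean.

If $R_N\ge r$, concavity of the logarithm gives $\sum_iz_i\ge Nx$. Then $Nz$ dominates a vector of nonnegative integers with sum $\lceil N^2x-N\rceil$. There are at most $(CN)^N$ such vectors. Therefore
\begin{align*}
\prob(R_N\ge r)&\le(CN)^N\,\prob\big(z_i\ge x-1/N\text{ for all }i\big)\\
&\le(CN)^N\,\prob\big(\tr G\le Ns(x-1/N)\big)\le e^{-I_N(g\one)+CN\ln N}.
\end{align*}

We now evaluate $I_N(g\one)$. For MMSE, let $J(\cdot)$ denote the minimum in (a) as a function of $g$. It is convex and lower semicontinuous, and it vanishes only at $g_{erg}$. Varadhan's lemma gives
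\[
-N^{-2}L(\tau\one)\to\min_{g'}\{J(g')+\tau g'\},
\]
locally uniformly in $\tau$. The optimal $\tau$ are bounded by Lemma \ref{basic}. Hence $N^{-2}I_N(g\one)\to J^{**}(g)=J(g)$, which is finite by the same lemma. This proves (a).

For ZF, the function $\psi(\tau)=\Phi(\tau\one)/N$ does not depend on $N$. By Lemma \ref{laplace} it is a limit of concave functions, so it is concave. By Theorem \ref{many}(b), $N^{-2}I_N(g\one)\to\sup_{\tau\ge0}\{\psi(\tau)-\tau g\}$; the restriction to constant vectors is justified by Lemmas \ref{basic} and \ref{laplace}.

Put $q=a/\zeta\in(0,1]$. Equation (\ref{a}) gives $a=(\alpha-q)/2$, and $\tau=a^2(q^{-2}-1)$. The derivative $\psi'(\tau)=\phi(\zeta)$ is the right side of (\ref{q}). It is analytic and monotone, and it runs from $1/\nu=g_{erg}$ at $q=1$ to $0$ as $q\to0$. So (\ref{q}) has one solution. Substituting it in $\psi(\tau)-\tau g$ gives (b).

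For (c), put $n=M-N$ and let $w_j$ be the eigenvalues of $W$. The variable $Nz_1$ has the Gamma law of shape $n+1$, and $w_{\min}\le z_1$. Hence
\[
\prob\Big(w_{\min}\le\frac x{2N}\Big)\ge\frac{e^{-x/2}(x/2)^{n+1}}{(n+1)!}\ge N^{-n}e^{-CN}.
\]
The corresponding eigenvector $u$ is uniform on the sphere and independent of the spectrum. With probability $2^{1-N}$ it has $|u_i|^2\ge1/(2N)$ for all $i$. On both events, $\xi_i\ge|u_i|^2/w_{\min}\ge1/x$ for all $i$, and so $R_N\le r$. This is the lower bound.

For the upper bound, write $g=1/\nu+2\eta$ and fix a large constant $b$. By the large deviation principle for the spectrum, $\sum_j\min(1/w_j,b)\le N(1/\nu+\eta)$ outside an event of probability $e^{-cN^2}$. Together with (\ref{jensen}), this forces
\[
\Pi:=\prod_j\max\Big(1,\frac1{bw_j}\Big)\ge\frac1b\sum_j\Big(\frac1{w_j}-b\Big)_+\ge\frac{\eta N}b .
\]
The $w_j$ form a determinantal process with the Laguerre kernel $\mathcal K$. The bound $|L_j^{(n)}(y)|\le\binom{j+n}je^{y/2}$ for $y\ge0$ \cite{DLMF} gives
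\[
\mathcal K(w,w)\le N\frac{(Nw)^n}{n!}\sum_{j<N}\binom{j+n}j\le Ne^N2^Mw^n .
\]
Expand $\ex\Pi^n$ in correlation functions and apply Hadamard's inequality to each. For $b$ large enough,
\[
\ex\Pi^n\le\exp\int_0^{1/b}(bw)^{-n}\mathcal K(w,w)\,dw\le e .
\]
Markov's inequality gives $\prob(R_N\le r)\le e\,(\eta N/b)^{-n}+e^{-cN^2}$, which proves (c).
\end{proof}

The lower bound in (c) comes from one eigenvalue leaving the bulk. This mechanism appears for one stream in \cite{M}, and for $\tr W^{-1}$ in the Coulomb gas analysis of Texier and Majumdar \cite{TM}.

Part (c) also shows that the error in Theorem \ref{many}(b) has the right order at $k=N$. Indeed $\ex\xi_i=1/\nu$, so $I_N$ vanishes on any fixed closed cube inside $(1/\nu,\infty)^N$. Yet by (c) such a cube has probability at most $N^{-(M-N)}e^{CN}$.

As an example of the dependence between streams, take ZF with $\alpha=2$ and $q=1/2$, so that $x=27/13$. Then $J\approx0.238$. If the streams were independent, the exponent would be $x-1-\ln x\approx0.346$.

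\section{Conclusion}\label{conclusion}

For the i.i.d.\ Gaussian channel at fixed $\rho$, and under the standing assumptions of Section \ref{problem}, we have obtained the joint PDF of any number of SINRs to leading exponential order. For $k\ll N$, the single-stream exponents add up for all SINR values exactly under condition (\ref{threshold}). For $1\ll k\ll N$ their convex envelopes add up. For $k$ of order $N$ the exponent is convex in the diagonal elements, and the tails of the sum rate at speed $N^2$ reduce to those of the trace of the resolvent.

Two questions remain open. For MMSE with $k$ of order $N$, our exponent is expressed through the determinant (\ref{det}) or the variational problem (\ref{limit}), and we have no closed form like $\Phi$. We also do not know whether the error $O(N^{3/2})$ can be reduced to $O(N\ln N)$.

\end{document}
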